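# Multi-agent systems with two leaders on unweighted balanced digraphs: a sharp one-third bound for the single-link game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, Wu and Wang introduced a zero-sum game in which two leaders each connect to $k$ of $n$ followers and compete for the followers' average limit state. For $k=1$ and a connected undirected graph, each leader can secure a share of $1/2$. We study how much of this guarantee survives on strongly connected digraphs with unit weights. If the digraph is balanced and $k=1$, an explicit strategy secures $\frac13+\frac1{3n}$, and the directed ring is the only digraph on which no more can be secured. The proof expresses the asymmetry of the inverse grounded Laplacian through a random Euler tour. For general $k$, balance guarantees a share of at least $15^{-k}$. No guarantee independent of $n$ remains if one arc is added to an undirected tree, or if balanced weights in $[1,1+\varepsilon]$ are allowed. For $k=1$ and at most $b$ unbalanced followers, where $2\le b\le n^{1/2-\delta}$ and $\delta>0$ is fixed, the worst-case share is $\Theta(1/(b\log n))$.

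**Key words:** multi-agent systems; zero-sum game; balanced digraph; Euler tour; optimal topology

## 1 Introduction

When two leaders with different states act on a consensus network, every follower settles between them, at a position that depends on where the leaders are attached. Choosing the attachments is therefore a contest. In sensor networks and social networks, information often travels in one direction only. This paper asks what a leader can guarantee in such a network.

### 1.1 Related works

Ma *et al.* [1] formulated the contest as a matrix game on an undirected graph with unit weights, and called the interaction graph of a pure Nash equilibrium an optimal topology. For one link per leader, they proved that every topology is optimal on a circulant graph, and that a center node is an optimal choice for both leaders. A version with competing groups was studied in [2]. Grabisch *et al.* [3] considered a related single-link game and showed that the existence of a pure equilibrium depends on the network. Mai and Abed [4] and Yi *et al.* [5] studied the best response to a fixed opponent. A formula for the single-link outcome is given in [5, Theorem IV.4]. It implies that, on an undirected graph, a follower of maximal information centrality secures one half. To our knowledge, the worst-case guarantee on balanced or nearly balanced digraphs has not been determined.

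Balanced digraphs are the usual first extension of undirected graphs in consensus theory, since they preserve the average state [6]. Several random walk estimates extend to them [7]. The cycle identity of Coppersmith *et al.* [8], which says that a tour of three vertices has the same mean duration in both directions, does not. The game is governed by the error in this identity. We control the error with the BEST theorem [9] and the classical operation of cutting and reconnecting Euler tours. The size of our bound was suggested by the quantized Hall resistance of planar network models [10].

### 1.2 Our results

Let $\gamma_k$ be the share that a leader with $k$ links can secure against every choice of $k$ links by his opponent. An optimal topology exists exactly when $\gamma_k=1/2$. The digraphs below are strongly connected, have $n\ge3$ followers and, unless stated otherwise, have unit weights.

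Firstly, every balanced digraph satisfies $\gamma_1\ge\frac13+\frac1{3n}$, with equality only for the directed ring (Theorem 2). Thus the circulant theorem of [1] fails for digraphs, and a circulant digraph is the worst balanced one. The center node theorem of [1] remains true under balance. The bound rests on an identity for Euler tours (Theorem 1), which also gives a sharp directed form of the cycle identity.

Secondly, every balanced digraph satisfies $\gamma_k\ge15^{-k}$ (Theorem 3). This bound is independent of $n$. We do not claim that its dependence on $k$ is optimal.

Finally, both hypotheses are needed. With at most $b\ge2$ unbalanced followers, $\gamma_1\ge 1/(32b\log_2(4n))$, and this order is attained for $b\le n^{1/2-\delta}$ (Theorems 4 and 5). Balanced weights arbitrarily close to one admit shares arbitrarily close to zero (Property 2).

Section 2 gives the background and states the game. Section 3 contains the results and their proofs. Section 4 works out two examples, and Section 5 concludes.

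**Notation:** $\mathbf 1$ is the all-one vector, $\mu=\mathbf 1/n$, and $\mathbf e_i$ is the $i$th unit vector. For a set $S$, $\mathbf 1_S$ is its indicator vector and $D_S=\operatorname{diag}\{\mathbf 1_S\}$. $M_{[W]}$ is the principal submatrix of $M$ indexed by $W$. Inequalities between vectors or matrices are entrywise.

## 2 Preliminary

### 2.1 Graph theory

Let $G=(V,E)$ be a strongly connected digraph with $n$ vertices. Loops and parallel arcs are allowed in this subsection. Let $a_{ij}$ be the number of arcs from $i$ to $j$, let $d_i$ be the out-degree of $i$, and put $A=(a_{ij})$ and $L=\operatorname{diag}\{d_i\}-A$. An undirected edge is a pair of opposite arcs.

A vertex is *balanced* if its in-degree equals its out-degree, and $G$ is balanced if all its vertices are. In that case $L^\top$ is the Laplacian of the reversed digraph, and
$$x^\top Lx=\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2. \tag{1}$$
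*The walk* on $G$ is the continuous-time Markov chain that crosses each outgoing arc at rate one. The following facts are standard (see [11]).

**Lemma 1.** *Let $\emptyset\ne W\subseteq V$ and let $\Lambda\ge0$ be diagonal, with $W\neq V$ or $\Lambda\ne0$. Then $L_{[W]}+\Lambda$ is a nonsingular M-matrix. Entry $(i,j)$ of its inverse is the expected time spent at $j$ by the walk from $i$, killed at rate $\Lambda_{vv}$ at each $v$ and on leaving $W$. In particular, the inverse, padded with zeros, is nonnegative and does not increase when $\Lambda$ grows or $W$ shrinks.*

For $\emptyset\ne Z\subseteq V$, let $\Gamma^Z$ be the inverse of $L_{[V\setminus Z]}$, padded with zeros. Write $\Gamma^c$ when $Z=\{c\}$.

**Lemma 2.** *If $G$ is balanced, then $0\le\Gamma^c_{ij}\le\min\{\Gamma^c_{ii},\Gamma^c_{jj}\}$ and $\Gamma^c_{ii}\le2(n-1)$.*

*Proof.* The entry $\Gamma^c_{ij}$ is $\Gamma^c_{jj}$ times the probability of reaching $j$ from $i$ before $c$. The same argument in the reversed digraph gives $\Gamma^c_{ij}\le\Gamma^c_{ii}$. Let $x=\Gamma^c\mathbf e_i$. By (1) and the Cauchy–Schwarz inequality along a path from $i$ to $c$, we have $x_i=x^\top Lx\ge x_i^2/(2(n-1))$. ∎

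An *Euler tour* is a closed walk that uses every arc exactly once, taken up to cyclic shift.

**Lemma 3** (BEST and matrix-tree theorems [9,12]). *If $G$ is balanced, then for any $c\in V$ its number of Euler tours is $\det L_{[V\setminus\{c\}]}\prod_v(d_v-1)!$.*

### 2.2 Two-person zero-sum games

In a matrix game $U=(u_{ij})$, the row player minimizes and the column player maximizes. The upper and lower values are $\overline V=\min_i\max_ju_{ij}$ and $\underline V=\max_j\min_iu_{ij}$. One has $\underline V\le\overline V$, with equality exactly when a pure Nash equilibrium exists [13]. If $u_{ij}+u_{ji}=1$ for all $i,j$, then $\underline V=1-\overline V$, so the condition becomes $\overline V=1/2$.

### 2.3 Problem statement

The followers form a digraph $G_F$, in which an arc from $i$ to $j$ means that $i$ listens to $j$.

**Assumption 1.** *$G_F$ is strongly connected and has no loops, $a_{ij}\in\{0,1\}$, and $n\ge3$.*

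The leaders $l_0,l_1$ have fixed states $y_0<y_1$. If they connect to the sets $S,T\subseteq V$, which may overlap, then
$$\dot x=-(L+D_S+D_T)x+\mathbf 1_Sy_0+\mathbf 1_Ty_1 .$$
By Lemma 1, the followers' average converges to $\sigma(S,T)y_0+u(S,T)y_1$, where
$$\sigma(S,T)=\mu^\top(L+D_S+D_T)^{-1}\mathbf 1_S,\qquad u(S,T)=1-\sigma(S,T).$$
We call $\sigma$ the *share* of $l_0$. The game $\mathcal G^k(G_F)$ is that of [1].

**Players.** The leaders $l_0$ and $l_1$.

**Strategies.** Each leader chooses $k$ followers, where $1\le k\le n$.

**Payoff.** Each leader minimizes his average limit distance to the followers. This distance is $u(y_1-y_0)$ for $l_0$ and $\sigma(y_1-y_0)$ for $l_1$.

Define
$$\gamma_k(G_F)=\max_{|S|=k}\min_{|T|=k}\sigma(S,T)=1-\overline V .$$
Since $u(S,T)+u(T,S)=1$, we have $\gamma_k\le1/2$, with equality exactly when an optimal topology exists. For singletons we write $\sigma(s,t)$ and $u(s,t)$.

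## 3 Main results

We first relate the game to Euler tours. We then treat balanced digraphs, for $k=1$ and for general $k$, and finally remove each hypothesis in turn.

### 3.1 Problem reformulation

Let $G$ be strongly connected and balanced, and let $K$ be the Moore–Penrose inverse of $L$. Then $LK=KL=I-\mathbf 1\mu^\top$ and $K\mathbf 1=K^\top\mathbf 1=0$. The vectors $\Gamma^c\mathbf e_j$ and $K(\mathbf e_j-\mathbf e_c)$ both solve $Lx=\mathbf e_j-\mathbf e_c$, so they differ by a constant. Hence
$$\Gamma^c_{ij}=K_{ij}-K_{ic}-K_{cj}+K_{cc}.$$
Define $R_{ij}=\Gamma^j_{ii}=K_{ii}+K_{jj}-K_{ij}-K_{ji}$ and
$$\eta(i,j,c)=\Gamma^c_{ij}-\Gamma^c_{ji}=K_{ij}+K_{jc}+K_{ci}-K_{ji}-K_{cj}-K_{ic}.$$
The function $\eta$ is invariant under cyclic shifts of its arguments and vanishes when two of them coincide. Moreover,
$$K_{ij}-K_{ji}=\frac1n\sum_c\eta(i,j,c). \tag{2}$$

The next formula is a special case of [5, Theorem IV.4]. Its proof also applies to real weights.

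**Property 1.** *If $G_F$ is balanced, then*
$$u(s,t)=\frac{1+K_{ss}-K_{st}}{2+R_{st}}=\frac12+\frac{(K_{ss}-K_{tt})+(K_{ts}-K_{st})}{2(2+R_{st})}. \tag{3}$$

*Proof.* The case $s=t$ is immediate. Otherwise let $\beta=(L+D_{\{s,t\}})^{-1}\mathbf e_t$, so that $L\beta=(1-\beta_t)\mathbf e_t-\beta_s\mathbf e_s$. Balance gives $1-\beta_t=\beta_s$, and therefore $\beta=u\mathbf 1+\beta_sK(\mathbf e_t-\mathbf e_s)$. Entries $s$ and $t$ of this equation read
$$u=\beta_s(1+K_{ss}-K_{st}),\qquad 1-u=\beta_s(1+K_{tt}-K_{ts}).$$
Eliminating $\beta_s$ gives (3). ∎

The entries of $\Gamma^c$ can be of order $n$. The following theorem shows that its asymmetry never exceeds one.

**Theorem 1.** *Let $G$ be a strongly connected balanced digraph, possibly with parallel arcs. Add a loop at each of three distinct vertices $i,j,c$, and choose an Euler tour uniformly at random. Then*
$$\eta(i,j,c)=\Pr(\text{the loops have cyclic order }i,j,c)-\Pr(\text{the loops have cyclic order }j,i,c).$$
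*In particular, $|\Gamma^c_{ij}-\Gamma^c_{ji}|\le1$.*

*Proof.* Let $\tau$ be the permutation $i\mapsto j\mapsto c\mapsto i$. For $\phi\in\{\mathrm{id},\tau,\tau^{-1}\}$, form $G_\phi$ by adding to $G$ the three arcs $v\to\phi(v)$, $v\in\{i,j,c\}$. Let $\mathrm{ec}(\phi)$ be the number of Euler tours of $G_\phi$.

For a permutation $\pi$ of $\{i,j,c\}$, let $n_\pi$ count the ways to partition the arcs of $G$ into three trails, one from $v$ to $\pi(v)$ for each $v\in\{i,j,c\}$. A trail from $v$ to itself may be empty. Deleting the three new arcs from a tour of $G_\phi$ gives such a partition. Conversely, a partition and the new arcs form a single tour exactly when $\phi\circ\pi$ is a 3-cycle. Hence
$$\mathrm{ec}(\mathrm{id})=n_\tau+n_{\tau^{-1}},\qquad \mathrm{ec}(\tau)=n_{\mathrm{id}}+n_\tau,\qquad \mathrm{ec}(\tau^{-1})=n_{\mathrm{id}}+n_{\tau^{-1}}.$$
The difference of probabilities in the theorem is therefore
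$$\frac{n_\tau-n_{\tau^{-1}}}{n_\tau+n_{\tau^{-1}}}=\frac{\mathrm{ec}(\tau)-\mathrm{ec}(\tau^{-1})}{\mathrm{ec}(\mathrm{id})}. \tag{4}$$

The three digraphs have the same degrees, so the factorials in Lemma 3 cancel in (4). Loops do not change $L$. After row and column $c$ are deleted, the Laplacians of $G_\tau$ and $G_{\tau^{-1}}$ are obtained from that of $G$ by adding $B$ and $B^\top$, respectively, on the block $\{i,j\}$, where
$$B=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
With $g=(\Gamma^c)_{[\{i,j\}]}$, the matrix determinant lemma gives
$$\begin{aligned}
\mathrm{ec}(\tau)/\mathrm{ec}(\mathrm{id})&=\det(I+Bg)=1+\operatorname{tr}g+\det g-\Gamma^c_{ji},\\
\mathrm{ec}(\tau^{-1})/\mathrm{ec}(\mathrm{id})&=\det(I+B^\top g)=1+\operatorname{tr}g+\det g-\Gamma^c_{ij}.
\end{aligned}$$
Subtracting completes the proof. ∎

**Corollary 1.** *Let $H(i,j)$ be the mean number of steps that the simple random walk on a strongly connected balanced digraph needs to reach $j$ from $i$. Then*
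$$\big|H(i,j)+H(j,c)+H(c,i)-H(j,i)-H(c,j)-H(i,c)\big|\le|E|,$$
*with equality for any three distinct vertices of a directed ring.*

*Proof.* We have $H(i,j)=\sum_v\Gamma^j_{iv}d_v=\sum_vd_v(K_{iv}-K_{jv})+|E|(K_{jj}-K_{ij})$. Thus the expression inside the absolute value is $-|E|\,\eta(i,j,c)$. On a directed ring, the two tours take $n$ and $2n$ steps. ∎

### 3.2 Special case: $k=1$

**Theorem 2.** *Let $G_F$ be balanced, and let $s$ minimize $K_{ss}$. Then*
$$\sigma(s,t)\ge\frac13+\frac1{3n}\qquad\text{for all }t\in V.$$
*Moreover, $\gamma_1(G_F)=\frac13+\frac1{3n}$ if and only if $G_F$ is a directed ring.*

*Proof.* Since $\sigma(s,s)=1/2$, we may assume $t\ne s$. By Theorem 1 and Lemma 2,
$$\eta(t,s,v)=\Gamma^t_{sv}-\Gamma^t_{vs}\le\min\{1,R_{st}\}. \tag{5}$$
The left side vanishes for $v\in\{s,t\}$. Hence (2) and (3) give
$$u(s,t)-\frac12\le\frac{n-2}{n}\cdot\frac{\min\{1,R_{st}\}}{2(2+R_{st})}\le\frac{n-2}{6n}, \tag{6}$$
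which is the stated bound.

Suppose that $\gamma_1=\frac13+\frac1{3n}$. Then each minimizer $s$ has a reply $t\neq s$ with equality throughout (6). This forces $K_{tt}=K_{ss}$, $R_{st}=1$, and equality in (5) for all $v\notin\{s,t\}$. As $\Gamma^t_{sv}\le R_{st}=1$, we get $\Gamma^t_{vs}=0$, so no such $v$ has an arc to $s$. Thus each minimizer has exactly one incoming arc, and it comes from another minimizer. By strong connectivity, every vertex is a minimizer. All in-degrees and out-degrees are then one, and $G_F$ is a directed ring.

Conversely, on a directed ring, let $t$ be the follower that listens to a given $s$. The vector $\beta$ of Property 1 equals $1/3$ at $s$ and $2/3$ elsewhere. Hence $\sigma(s,t)=\frac13+\frac1{3n}$. ∎

**Remark 1.** If both leaders choose the follower $s$ of Theorem 2, neither can increase his share by $1/6$ or more by deviating. If $G_F$ is undirected, then $K$ is symmetric, and (3) shows that this topology is optimal.

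**Corollary 2.** *Let $G_F$ be balanced, and let $c$ have arcs to and from all other followers. Then connecting both leaders to $c$ gives an optimal topology for $k=1$.*

*Proof.* From $L\mathbf e_c=L^\top\mathbf e_c=n\mathbf e_c-\mathbf 1$ we get $K_{tc}=K_{ct}$ for all $t$, and $K_{cc}=(n-1)/n^2$. Fix $t$ and put $x=n(K_{tt}\mathbf 1-K\mathbf e_t)$. Then $x_t=0$ and $(Lx)_v=1$ for $v\ne t$. If $v$ minimizes $x$ on $V\setminus\{t\}$, then $1=(Lx)_v\le a_{vt}x_v$, so $x_v\ge1$. Thus $n^2K_{tt}=\mathbf 1^\top x\ge n-1$. Now (3) gives $u(c,t)\le1/2$. ∎

### 3.3 General $k$

Let $G_F$ be balanced, and put $P=(K+K^\top)/2$. This matrix is positive semidefinite, because $x^\top Kx=y^\top Ly\ge0$ for $y=Kx$. By (2) and Theorem 1, the entries of $K-P$ have absolute value at most $1/2$.

In analogy with Fekete points in potential theory, we fix a $k$-set $S$ that minimizes $\mathbf 1_S^\top P\mathbf 1_S$. Put $\psi=P\mathbf 1_S$. Exchanging $s\in S$ for $t\notin S$ changes the objective by $2(\psi_t-\psi_s)+R_{st}$, so
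$$\psi_s-\psi_t\le R_{st}/2. \tag{7}$$

**Lemma 4.** *Let $T$ be disjoint from $S$, with $|T|=m\ge1$. Put $N=(L+D_S+D_T)^{-1}$ and $J=\mathbf 1_T^\top N\mathbf 1_S$. Then*
$$2k\,\sigma(S,T)\ge k-m+1-3kJ .$$

*Proof.* Let $X=S\cup T$. Since $N\mathbf 1_X=N^\top\mathbf 1_X=\mathbf 1$, the matrix $N_{[X]}$ is doubly stochastic. Thus also $J=\mathbf 1_S^\top N\mathbf 1_T$, and $J>0$ by strong connectivity. Let $u=\mu^\top N\mathbf 1_T$ and $u^*=\mu^\top N^\top\mathbf 1_T$ be the outcomes on $G_F$ and on its reverse.

Firstly, we compare $u$ with $u^*$. Add vertices $l_0$ and $l_1$, joined by undirected edges to $S$ and $T$, respectively. The new digraph is balanced. Its Laplacian, without the row and column of $l_0$, is
$$\begin{pmatrix}N^{-1}&-\mathbf 1_T\\-\mathbf 1_T^\top&m\end{pmatrix}.$$
The Schur complement is $m-\mathbf 1_T^\top N\mathbf 1_T=J$, so the off-diagonal blocks of the inverse are $N\mathbf 1_T/J$ and $\mathbf 1_T^\top N/J$. Theorem 1 now gives
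$$|u-u^*|\le J. \tag{8}$$

Secondly, we prove a directed version of Foster's identity [14]:
$$\frac12\sum_{x,y\in X}N_{xy}R_{xy}\le k+m-1-2J. \tag{9}$$
Put $\Lambda=I-N_{[X]}$. Multiplying $LN=I-D_XN$ by $K$ and restricting to $X$ gives $(I+K_{[X]})\Lambda=I-\mathbf 1(\mu^\top N)_X$. Let the columns of $F$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^X$, and put $M=F^\top(I+K_{[X]})F$. The rows and columns of $\Lambda$ sum to zero, so $\Lambda=FM^{-1}F^\top$.

Write $M=Y+Y'$, with $Y$ symmetric positive definite and $Y'$ skew-symmetric. Then
$$\operatorname{tr}\big(\Lambda(I+P_{[X]})\big)=\operatorname{tr}(M^{-1}Y)=\operatorname{tr}\big((I+Y^{-1/2}Y'Y^{-1/2})^{-1}\big)\le|X|-1,$$
since a real skew-symmetric matrix has purely imaginary eigenvalues. The left side equals $\operatorname{tr}\Lambda+\frac12\sum_{x,y\in X}N_{xy}R_{xy}$. Also, $\operatorname{tr}\Lambda$ is the sum of the off-diagonal entries of $N_{[X]}$, which is at least $2J$. This proves (9).

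Finally, let $w=LN\mathbf 1_T$. This vector vanishes outside $X$. Its entries are $w_s=-\sum_{t\in T}N_{st}$ for $s\in S$ and $w_t=\sum_{s\in S}N_{ts}$ for $t\in T$. Hence $\|w\|_1=2J$ and $|\mathbf 1_S^\top(K-P)w|\le kJ$. Summing $N\mathbf 1_T=u\mathbf 1+Kw$ over $S$ gives
$$ku=J-\mathbf 1_S^\top Kw\le(k+1)J+\sum_{s\in S,\,t\in T}(N_{st}\psi_s-N_{ts}\psi_t).$$
The reversed digraph has the same $P$, so the same bound holds with $u^*$ and $N^\top$. Adding the two bounds and using (7) and (9), we obtain
$$k(u+u^*)\le2(k+1)J+\sum_{s\in S,\,t\in T}(N_{st}+N_{ts})(\psi_s-\psi_t)\le2kJ+k+m-1.$$
With (8), this gives $2ku\le3kJ+k+m-1$, as required. ∎

**Theorem 3.** *If $G_F$ is balanced, then $\gamma_k(G_F)\ge\binom{6k}{k}^{-1}\ge15^{-k}$ for $1\le k\le n$.*

*Proof.* We remove the links of $l_1$ one at a time. Let $T$ be any set with $1\le|T|=m\le k$. Put $N=(L+D_S+D_T)^{-1}$, $p=N^\top\mu$ and $\sigma=\sigma(S,T)$. For $t\in T$, the corresponding inverse $N'$ for $T\setminus\{t\}$ satisfies $N'=N+N\mathbf e_t\mathbf e_t^\top N'$ and $N'\mathbf 1_S\le\mathbf 1$. Therefore
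$$\sigma(S,T\setminus\{t\})\le\sigma+p_t .$$

We claim that some $t\in T$ has $p_t\le5k\sigma/(k-m+1)$. If there is a $t\in S\cap T$, then $p_t\le\sigma$. Otherwise choose $t\in T$ with $p_t$ minimal, and put $y=p-p_tN^\top\mathbf 1_T$. Then $y\ge0$ on $T$, and $((L^\top+D_S)y)_v=1/n$ for $v\notin T$. Lemma 1 for the reversed digraph gives $y\ge0$ everywhere. Summing over $S$ yields $\sigma\ge p_tJ$. Since $p_t\le u(S,T)\le1$, Lemma 4 gives
$$(k-m+1)p_t\le2k\sigma p_t+3kJp_t\le5k\sigma,$$
which proves the claim.

Starting from $|T|=k$ and removing all $k$ links, we obtain
$$1=\sigma(S,\emptyset)\le\sigma(S,T)\prod_{j=1}^k\Big(1+\frac{5k}j\Big)=\sigma(S,T)\binom{6k}k .$$
The binomial expansion of $(1+5)^{6k}$ gives $\binom{6k}k\le(6^6/5^5)^k<15^k$. ∎

### 3.4 Unbalanced and weighted digraphs

Theorem 1 remains useful when only a few followers are unbalanced, because merging them restores balance.

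**Theorem 4.** *Let $2\le b\le n$. If $G_F$ has at most $b$ unbalanced followers, then*
$$\gamma_1(G_F)\ge\frac1{32\,b\log_2(4n)} .$$

*Proof.* Let $Z$ be a set of $b$ followers that contains all unbalanced ones. Put $W=V\setminus Z$, $\Gamma=\Gamma^Z$, $g_v=1+\Gamma_{vv}$ and $\theta=1/(8b)$. Merging $Z$ into one vertex gives a balanced digraph and leaves $L_{[W]}$ unchanged. By Lemma 2 and Theorem 1, for all $s,t\in V$,
$$1\le g_s\le2n,\qquad 0\le\Gamma_{ts}\le\min\{g_s,g_t\}-1,\qquad\Gamma_{st}\ge\Gamma_{ts}-1. \tag{10}$$

*Step 1: a reference vector.* The construction is modelled on the divisible sandpile [15]. For a vector $r\ge0$ supported on $Z$, define
$$\rho^\top=r^\top+(\mu^\top+r^\top A)\Gamma,\qquad \kappa^\top=\mu^\top-\rho^\top L,\qquad f(r)=\max_v\rho_v/g_v .$$
Then $\rho=r$ on $Z$, $\kappa=0$ on $W$, and $\sum_{z\in Z}\kappa_z=1$.

If $f(0)\ge\theta$, take $r=0$. Otherwise let $r$ maximize $\mathbf 1^\top r$ subject to
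$$f(r)\le\theta,\qquad r_z(\kappa_z-4\theta)\ge0\quad(z\in Z). \tag{11}$$
This set contains $0$ and is compact, since $r_z\le f(r)$. At the maximizer, $f(r)=\theta$. Indeed, some $z$ has $\kappa_z\ge8\theta$, and increasing $r_z$ does not decrease any other entry of $\kappa$. If $f(r)<\theta$, a small increase of $r_z$ would therefore preserve (11).

In both cases $f(r)\ge\theta$. Put $\alpha=1/\log_2(4n)\le1/3$, and let $s$ maximize $\rho_vg_v^{\alpha-1}$. Since $1\le g_v^\alpha\le2$,
$$\rho_s/g_s\ge\theta/2,\qquad \rho_t\le\rho_s(g_t/g_s)^{1-\alpha}\quad(t\in V). \tag{12}$$
We show that $s$ secures the stated share. The reply $t=s$ gives $1/2$, so fix $t\ne s$. Put $D=D_{\{s,t\}}$ and $p^\top=\mu^\top(L+D)^{-1}$. Then $\sigma(s,t)=p_s$.

*Step 2: $p_z\ge r_z/2$ for $z\in Z$.* We may assume $r\ne0$, so that (11) holds. Let $W'=W\cup\operatorname{supp}r$. Put $\lambda_z=\kappa_z/r_z$ on $\operatorname{supp}r$ and $\lambda=0$ on $W$, and let $B=L_{[W']}+\operatorname{diag}\{\lambda\}$. Restricting all vectors and $D$ to $W'$, we have $\rho^\top B=\mu^\top$.

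Define $\tilde p^\top=\mu^\top(B+D)^{-1}$ on $W'$, and $\tilde p=0$ elsewhere. Lemma 1 gives $\tilde p\le p$ and $\tilde p\le\rho$. Moreover,
$$(\rho-\tilde p)^\top B=\tilde p^\top D. \tag{13}$$
Since $B^{-1}\ge\Gamma_{[W']}$, this implies $\rho_v-\tilde p_v\ge\tilde p_v\Gamma_{vv}$ for $v\in\{s,t\}$. Hence $\tilde p_v\le\rho_v/g_v\le\theta$ for these $v$. Multiply (13) by $\mathbf 1$ and use $B\mathbf 1\ge\lambda$. For $z\in\operatorname{supp}r$ we get
$$\lambda_z(r_z-\tilde p_z)\le\tilde p_s+\tilde p_t\le2\theta\le\kappa_z/2 .$$
Thus $p_z\ge\tilde p_z\ge r_z/2$.

*Step 3: the share of $s$.* Define $\omega=r$ on $Z$ and
$$\omega_W^\top=(\mu^\top+r^\top A)_W\big((L+D)_{[W]}\big)^{-1}.$$
The vector $p_W$ is given by the same formula with $r$ replaced by $D_Zp$. Step 2 therefore gives $p\ge\omega/2$. Also $\rho^\top=\omega^\top(I+D\Gamma)$, so
$$\rho_s=\omega_sg_s+\omega_t\Gamma_{ts},\qquad\rho_t=\omega_s\Gamma_{st}+\omega_tg_t.$$
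Put $x=\Gamma_{ts}$. Solving these equations and using (12), we find
$$\omega_s\ge\frac{\rho_s}{g_s}\cdot\frac{g_sg_t-xg_s^\alpha g_t^{1-\alpha}}{g_sg_t-x\Gamma_{st}} .$$

Let $g_-\le g_+$ be the two numbers $g_s,g_t$. The weighted arithmetic–geometric mean inequality gives $g_s^\alpha g_t^{1-\alpha}\le g_+-\alpha(g_+-g_-)$. Hence the numerator of the last fraction is at least
$$g_+(g_--x)+\alpha x(g_+-g_-).$$
By (10), we have $g_--x\ge1$, and the denominator is positive and at most
$$g_+g_--x(x-1)=g_+(g_--x)+x(g_+-g_-)+x(g_--x+1)\le3g_+(g_--x)+x(g_+-g_-).$$
The fraction is therefore at least $\min\{1/3,\alpha\}=\alpha$. Consequently $p_s\ge\omega_s/2\ge\alpha\theta/4$. ∎

**Theorem 5.** *Fix $0<\delta<1/2$. For all sufficiently large $n$ and all $2\le b\le n^{1/2-\delta}$, there is a digraph $G_F$ satisfying Assumption 1, with $n$ followers of which at most $b$ are unbalanced, such that*
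$$\gamma_k(G_F)\le\frac{42\,k}{\delta\,b\log_2n}\qquad(1\le k\le n).$$
*For $b=2$, it is an undirected tree with one additional arc.*

*Proof.* Put $q=\lfloor b/2\rfloor$, $h=\lfloor\delta\log_2n\rfloor$, $\Delta=qh$ and $\ell=2^h\Delta$. For large $n$,
$$h\ge2,\qquad \Delta\ge\tfrac16\delta b\log_2n,\qquad \ell\Delta\le n^{1-\delta}h^2\le n.$$

Take $q$ undirected paths $(i,1),\dots,(i,\ell)$, indexed by $i\in\mathbb Z_q$, and add the arcs $(i,1)\to(i+1,\ell)$. Call the $\Delta$ vertices $(i,2^j\Delta)$, $0\le j<h$, *hubs*. Attach the other $n-q\ell$ followers to the hubs as leaves, by undirected edges and as evenly as possible. Each hub has at most $n/\Delta$ leaves. The digraph is strongly connected, and only the $2q$ ends of the paths are unbalanced.

Given a follower $s$, let $\bar s=(i,x)$ be its hub if $s$ is a leaf, and $s$ itself otherwise. Choose the reply
$$t=t(s)=\begin{cases}(i,x+\Delta),&x\le\ell-\Delta,\\(i-1,\Delta),&x>\ell-\Delta.\end{cases}$$
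Start the walk at a uniform follower and kill it at rate one at each of $s$ and $t$. By Lemma 1, $\sigma(s,t)$ is the probability that it is killed at $s$. If visits to leaves are ignored, the walk moves along each path as a simple random walk. It is reflected at height $\ell$, and crossing the added arc counts as a step to height $0$.

We first count the expected number of starting points from which the walk visits $\{s,\bar s\}$ before $t$.

- The vertices of paths $i$ and $i-1$ contribute at most $2\ell$.
- At most one hub of path $i$ has height strictly between $x$ and $x+\Delta$. Its leaves contribute at most $n/\Delta$.
- From a hub $(i,y)$ with $y\le x$, the walk reaches height $x$ before height $0$ with probability $y/x$. If it reaches $0$ first, it visits $t$ before $\bar s$. The heights of the hubs double, so these probabilities sum to at most $2$. The leaves of these hubs contribute at most $2n/\Delta$.

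From any other starting point, every route to $\bar s$ passes through $t$. The event in question thus has probability at most $2\ell/n+3/\Delta\le5/\Delta$.

Now start the walk at $t$. Its expected time at $t$ before it is killed is at most one. So it leaves $t$ along each of the two path edges at most once in expectation. To reach $\bar s$ before returning to $t$, it must change its height by at least $\Delta$. By the gambler's ruin formula, this has probability at most $1/\Delta$. Altogether,
$$\sigma(s,t(s))\le5/\Delta+2/\Delta=7/\Delta .$$

For a $k$-set $S$, let $T$ be a $k$-set containing $\{t(s):s\in S\}$. The monotonicity in Lemma 1 gives $\sigma(S,T)\le\sum_{s\in S}\sigma(s,t(s))\le7k/\Delta$. ∎

Theorem 1 counts tours, so it uses the integrality of the weights. This cannot be avoided.

**Property 2.** *Fix $\varepsilon>0$. On $\mathbb Z_n$, let follower $i$ listen to $i+1$ with weight $1+\varepsilon$ and to $i-1$ with weight $1$. This weighted digraph is balanced and circulant, and*
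$$\limsup_{n\to\infty}\gamma_1\le\frac{\varepsilon}{1+2\varepsilon}.$$

*Proof.* The function $\varphi(x)=K_{tt}-K_{t+x,t}$ does not depend on $t$. It is the unique solution of $\varphi(0)=\varphi(n)=0$ and $(L\varphi)(x)=1/n$ for $0<x<n$. With $\lambda=1/(1+\varepsilon)$, substitution verifies that
$$\varphi(x)=\frac1\varepsilon\Big(\frac{1-\lambda^x}{1-\lambda^n}-\frac xn\Big).$$
Let $d=\lfloor\sqrt n\rfloor$. Then $\varphi(d)\to1/\varepsilon$ and $\varphi(n-d)\to0$. By (3), for every $s$,
$$\sigma(s,s-d)=\frac{1+\varphi(n-d)}{2+\varphi(d)+\varphi(n-d)}\longrightarrow\frac{\varepsilon}{1+2\varepsilon}.\qquad∎$$

## 4 Examples

The following exact calculations illustrate Theorems 1 and 2.

**Example 1.** Take the ring $1\to2\to3\to4\to1$ together with the undirected edge $\{1,3\}$. Then
$$\big(L_{[\{1,2,3\}]}\big)^{-1}=\frac12\begin{pmatrix}2&2&2\\1&3&2\\1&1&2\end{pmatrix},$$
so $\eta(1,2,4)=1/2$. The Euler tours are $4,1,2,3,1,3,4$ and $4,1,3,1,2,3,4$. After loops are added at $1$, $2$ and $4$, each tour offers two places for the loop at $1$. The loops have cyclic order $1,2,4$ in three of the four resulting tours. Theorem 1 gives $3/4-1/4=1/2$, in agreement with the matrix.

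**Example 2.** On an undirected circulant graph with six followers, all single-link outcomes equal $1/2$ [1]. On the directed ring $1\to2\to\dots\to6\to1$, the outcome matrix is circulant with first row
$$\tfrac1{18}\,(9,\ 7,\ 8,\ 9,\ 10,\ 11).$$
There is no optimal topology, and $\gamma_1=7/18$. By Theorem 2, every other strongly connected balanced digraph with six followers has $\gamma_1>7/18$.

## 5 Conclusion

We studied the two-leader game on strongly connected digraphs with unit weights. With one link per leader, the worst-case share is $1/2$ on undirected graphs and exactly $\frac13+\frac1{3n}$ on balanced digraphs. It is of order $1/(b\log n)$ when up to $b$ followers may be unbalanced, for $2\le b\le n^{1/2-\delta}$. For each fixed $k$, balance gives a guarantee independent of $n$, and a single arc added to a tree can destroy it. The optimal dependence on $k$ for balanced digraphs, and the worst-case share for larger $b$, remain open.
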